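\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}

\title{Solvability and the $c=1$ Barrier in Multi-Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-matrix model is called solvable when its planar resolvent is algebraic in the spectral parameter. We find constraints obeyed by every solvable model with a polynomial single-trace potential, expanded about a Gaussian point. On every sheet the polar part of the spectral differential, apart from its residue, is independent of the 't~Hooft parameter $t$. The residues and a full set of normalised $A$-periods are rational multiples of $t$. It follows that the moments satisfy algebraic differential equations in $t$, and we characterise when they are algebraic. We then prove a form of the $c=1$ barrier: if the eigenvalue support stays bounded, the first derivatives of the moments stay bounded up to a critical point, so the moments cannot display a positive string susceptibility exponent. If instead the planar energy is algebraic in $t$, the exponent is negative at every finite non-zero critical point. As an application we show that the massive Yang--Mills matrix model with sufficiently many matrices is not solvable. The proofs rest on a congruence modulo primes for planar moments.
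\end{abstract}

\noindent\textbf{Keywords:} matrix model, spectral curve, string susceptibility, Cartier operator

\section{Overview}

Multi-matrix models generate planar graphs decorated by matter, and their critical points describe two-dimensional gravity coupled to that matter \cite{DGZ}. At a critical point $t_c$ the planar free energy has a singular part $(t_c-t)^{2-\gamma_s}$, and a moment which couples to the critical mode has a singular part $(t_c-t)^{1-\gamma_s}$. The continuum formula of \cite{KPZ} gives $\gamma_s<0$ for matter of central charge $c<1$ and $\gamma_s=0$ at $c=1$. Beyond this barrier the surfaces are expected to degenerate into branched polymers, with $\gamma_s>0$ \cite{David}. The familiar models with algebraic solutions all lie on the near side of the barrier. Our main purpose is to show that this is forced.

We study the formal integral over $n$ Hermitian $N\times N$ matrices
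\begin{equation}\label{model}
Z=\int\prod_i\rmd X_i\,e^{-\frac Nt\Tr V},\qquad
V=\frac12\sum_{i,j}Q_{ij}X_iX_j-\sum_{l=3}^d\frac1l\sum_{i_1,\dots,i_l}\lambda_{i_1\dots i_l}X_{i_1}\cdots X_{i_l}.
\end{equation}
Here $Q$ is symmetric and invertible, and the $\lambda$ are arbitrary cyclically symmetric complex numbers. Rescaling the matrices absorbs $t$ into the couplings. A boundary condition is a noncommutative polynomial $P$ without constant term, for example one matrix or a sum of matrices. Its planar moments and resolvent are
\begin{equation}\label{res}
m_k(t)=\lim_{N\to\infty}\frac tN\langle\Tr P^k\rangle,\qquad W(z,t)=\sum_{k\ge0}\frac{m_k(t)}{z^{k+1}}.
\end{equation}
All our statements concern these perturbation series and their analytic continuations. Following Kulanthaivelu \cite{K}, we call $W$ \emph{solvable} if $F(z,W)=0$ for a non-zero polynomial $F$ whose coefficients are series in $t$. Nothing is assumed about these series.

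In \cite{K}, which develops the method of \cite{COT}, such equations are obtained for many models by eliminating variables from the loop equations. That work asks for a general principle behind solvability, and three of its features motivate ours. First, the curves contain correlators which the elimination does not fix, and the general conditions that fix them are left open. Second, no correlator appears in the expansions at infinity listed in its appendix~A, through order $1/z$, and the coefficient of $1/z$ is always one of $0,\pm1,\pm\frac12,-\frac13$. Third, models for which the bootstrap had suggested $\gamma_s=\frac12$ \cite{KPPS} turn out to be solvable and to have $\gamma_s=-\frac12$.

We explain these features for all solvable models \eqref{model}. Theorem~\ref{thm:periods} shows that the polar parts of $W\rmd z$ do not depend on $t$, except for the residues, and that the residues and a full set of normalised $A$-periods are rational multiples of $t$. Theorem~\ref{thm:moments} deduces that the moments are differentially algebraic, and decides when they are algebraic. Theorem~\ref{thm:barrier} is the barrier: the derivatives $\partial_tm_k$ stay bounded up to a critical point, provided the eigenvalue support does. The proviso holds automatically for curves with the asymptotics listed in \cite{K}. Theorem~\ref{thm:energy} gives $\gamma_s<0$ whenever the planar energy is algebraic in $t$, with no assumption on a resolvent. Finally, Theorem~\ref{thm:YM} uses the barrier to prove that the massive Yang--Mills model with sufficiently many matrices is not solvable. The central charge enters only as an interpretation of these results.

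Both solvability and the single trace are needed. Double-trace models combine algebraic resolvents with $\gamma_s>0$ \cite{DDSW}. Positive exponents also occur in the single-trace $O(n)$ model with $n>2$, whose solution involves theta functions \cite{DK}.

Period conditions are standard for models that reduce to eigenvalues, where they prescribe filling fractions \cite{DV,EO} and define Whitham flows \cite{Krichever}. Algebraicity in the couplings is known for equations with one catalytic variable of a suitable form \cite{BJ}. Algebraicity and differential algebraicity have been established for Potts models on particular classes of maps \cite{BBM,BN}, and there are finite-group criteria for special eigenvalue interactions \cite{BE}. These results all use the form of the model. We use instead a congruence which holds for every potential. It comes from taking quotients of maps by rotations, as in the enumeration of unrooted maps by Liskovets \cite{Liskovets}. The closest precedent for our use of it is due to Kontsevich \cite{Kontsevich}, who combined the cyclic symmetry of words with a theorem of D.~and G.~Chudnovsky to prove that determinants over free groups are algebraic.

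Section~2 collects the background and section~3 proves the congruence. Sections~4, 5 and~6 treat the periods, the moments and the critical behaviour in turn. Section~7 contains two applications. Two estimates are deferred to the appendices.

\section{Preliminaries}

\subsection{The planar expansion}

Wick's theorem gives $m_0=t$ and
\begin{equation}\label{wick}
m_k=\sum_\Gamma t^{f(\Gamma)}\,\wt(\Gamma),
\end{equation}
where $f$ counts faces. The sum is over connected planar maps with a root vertex, whose other vertices have degrees between $3$ and $d$. Each half-edge has a colour in $\{1,\dots,n\}$. Starting from a marked one, the half-edges at the root are divided into $k$ consecutive blocks, each spelling a monomial of $P$. The weight is the product of the coefficients of these monomials, of $(Q^{-1})_{ij}$ for each edge, and of a coupling $\lambda$ for each other vertex.

By Euler's formula, the number of edges plus the root degree is at most $3f-3$. There are at most $12^E$ rooted planar maps with $E$ edges. Hence $W$ converges for $|z|\ge1$ and small $t$. Its coefficients lie in the finitely generated ring $R_0\subset\C$ generated by $1/d!$, the entries of $Q^{-1}$, the couplings and the coefficients of $P$.

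We also need the planar free energy and the planar energy,
\begin{equation}\label{energy}
\cF=\sum_\Gamma\frac{t^{f(\Gamma)}\wt(\Gamma)}{|\Aut\,\Gamma|},\qquad
\cE=\lim_{N\to\infty}\frac tN\langle\Tr V\rangle=t\cF'-2\cF+\frac n2t^2,
\end{equation}
where the sum is now over coloured maps without a root. Automorphisms preserve colours and orientation. A non-trivial automorphism of a planar map can be realised as a rotation of the sphere, and so fixes exactly two cells \cite{Liskovets}.

\subsection{The spectral curve}

Put $s=t^{1/e}$. Let $\cO_e$ be the ring of convergent power series in $s$ whose coefficients lie in some finitely generated subring of $\C$, depending on the series. This is a discrete valuation ring with residue field $\C$. It is henselian, because the recursion which lifts a simple root converges and divides only by powers of one number. Therefore
\[
\K=\bigcup_{e\ge1}\cO_e[1/t]
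\]
is an algebraically closed field. It contains the moments and is stable under $\partial_t$, which we denote by a dot.

The equation $F(z,W)=0$ is a linear system for the coefficients of $F$, with entries in $\Z[m_0,m_1,\dots]$. If $W$ is solvable, we may therefore take $F$ irreducible over $\K$ with coefficients in this ring. The minors of the same system show that $W$ is solvable as soon as it is algebraic in $z$ for uncountably many small values of $t$.

Let $\Sigma$ be the smooth projective curve over $\K$ defined by $F(z,y)=0$. Write $g$ for its genus and $\nu$ for its number of sheets over the $z$-plane. For small $t\ne0$ it gives a compact Riemann surface $\Sigma_t$. A derivation of the coefficient field extends uniquely to the function field if we let it annihilate $z$. We define
\begin{equation}\label{forms}
\omega=y\,\rmd z,\qquad\dot\omega=\dot y\,\rmd z,\qquad\eta=\omega-t\dot\omega.
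\end{equation}
The point over $z=\infty$ at which $y=W$ is called the physical point.

\subsection{Differentials modulo primes}

We say that an identity holds \emph{modulo primes} if its data are defined over a finitely generated ring $R\subset\C$ and it holds modulo every maximal ideal $\mathfrak p$ of $R$. The field $R/\mathfrak p$ is finite, and $p$ denotes its characteristic. Enlarging $R$ preserves this property.

We use the same language over $\K$. Finitely many elements of $\K$ lie in some $R((s))$, and reduce to elements of $(R/\mathfrak p)((s))$. By enlarging $R$ we can make any finite set of non-zero elements invertible. We may thus always assume that reduction preserves smoothness, absolute irreducibility (by the Bertini--Noether theorem), and the orders of the zeros and poles of finitely many given functions and differentials.

For a differential $\xi=u\,\rmd x$ on a curve in characteristic $p$, consider the conditions
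\begin{equation}\label{cartier}
\text{(Ex)}\quad\partial_x^{p-1}u=0,\qquad\qquad\text{(Log)}\quad\partial_x^{p-1}u+u^p=0.
\end{equation}
By Cartier's theory \cite{Cartier}, they do not depend on the choice of the function $x$ with $\rmd x\neq0$. Over a perfect field they say that $\xi=\rmd h$ and $\xi=\rmd h/h$, respectively, for a rational function $h$.

We use one deep arithmetic result. Let $\xi$ be a differential on a smooth curve over a number field. If its reduction is exact at almost all primes, then $\xi$ is exact (Andr\'e \cite{Andre}). If its reduction has the form $\rmd h/h$ at almost all primes, then a positive integer multiple of $\xi$ has this form (D.~and G.~Chudnovsky \cite{CC}). Both statements are in \cite[Th\'eor\`eme 2.6]{CL}. In what follows, periods always include the integrals around poles.

\begin{lemma}\label{lem:arith}
Let $\xi$ be a meromorphic differential on a smooth projective curve over $\C$ or $\K$.
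\begin{enumerate}
\item[(i)] If \emph{(Log)} holds modulo primes, then all poles of $\xi$ are simple.
\item[(ii)] Let the curve be over $\C$. If \emph{(Ex)} holds modulo primes, all periods of $\xi$ vanish. If \emph{(Log)} holds modulo primes, they all lie in $2\pi i\Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $x$ to be a local parameter. If $u$ has a pole of order $m\ge2$, then $u^p$ has a pole of order $pm>m+p-1$, which $\partial_x^{p-1}u$ cannot cancel.

(ii) After inverting an element of $R$, the set $\mathrm{Hom}(R,\C)$ is a complex manifold over which the punctured curves form a topologically locally trivial family. Locally the periods are holomorphic functions on it. Homomorphisms with values in $\overline\Q$ are dense and inherit the hypothesis, so the result just quoted applies to them. In case (Ex) each period vanishes on a dense set. In case (Log) it lies in $2\pi i\Q$ on a dense set. Its real part then vanishes identically, so it is constant.
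\end{proof}

\section{General strategy: a congruence for planar moments}

The following is the only property of the matrix model that we need beyond section~2.1. It does not assume solvability.

\begin{proposition}\label{prop:cong}
Modulo every maximal ideal of $R_0$, and for all $k\ge0$,
\begin{equation}\label{cong}
m_{pk}\equiv t\,(\dot m_k)^p.
\end{equation}
Equivalently, $\partial_z^{p-1}W+t\,\dot W^p\equiv0$.
\end{proposition}

\begin{proof}
The case $k=0$ is clear. For $k\ge1$, let $\Z/p$ act on the maps contributing to $m_{pk}$ by advancing the marked half-edge through $k$ blocks. The action preserves weights and numbers of faces, so only its fixed points contribute modulo $p$.

A fixed point has an automorphism of order $p$ which rotates the root vertex through $k$ blocks. This rotation fixes one other cell. Since $1/d!\in R_0$ we have $p>d$, so that cell is neither an edge nor a vertex. It is a face. The quotient is therefore a map $\Gamma$ contributing to $m_k$, with a marked face. Conversely, each such marked map has a unique $p$-fold cyclic cover branched at the root and the marked face. The cover has weight $\wt(\Gamma)^p$ and has $p(f(\Gamma)-1)+1$ faces. Hence
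\[
m_{pk}\equiv\sum_\Gamma f(\Gamma)\,t^{p(f(\Gamma)-1)+1}\wt(\Gamma)^p\equiv t\Big(\sum_\Gamma f(\Gamma)\,t^{f(\Gamma)-1}\wt(\Gamma)\Big)^p.
\]
For the second form, note that $\partial_z^{p-1}z^{-j-1}$ is congruent to $-z^{-j-p}$ if $p$ divides $j$, and to zero otherwise.
\end{proof}

For the Gaussian model, \eqref{cong} says that the Catalan number $C_{pk}$ is congruent to $\binom{2k}k$.

Differentiating the second form in $t$ gives $\partial_z^{p-1}\dot W+\dot W^p\equiv0$, and hence $\partial_z^{p-1}(W-t\dot W)\equiv0$. Now suppose that $W$ is solvable. The reduction of $F$ is irreducible and vanishes at the reduction of $W$. These identities therefore hold on the whole reduced curve:
\begin{equation}\label{key}
\text{modulo primes, $\eta$ satisfies (Ex) and $\dot\omega$ satisfies (Log).}
\end{equation}
This is how solvability is used. It carries a statement about graphs on the physical sheet to all the other sheets.

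\section{Analytic structure of the spectral curve}

Call a cycle on $\Sigma_t$ \emph{persistent} if its class in $H_1(\Sigma_t,\Z)$ returns to itself after finitely many turns of $t$ around $0$. Near a point $a$ of the $z$-sphere we use the coordinate $\zeta=z-a$, or $\zeta=1/z$ if $a=\infty$.

\begin{theorem}\label{thm:periods}
Let $W$ be solvable.
\begin{enumerate}
\item[(i)] The poles of $y$ lie over a finite set $S\ni\infty$ independent of $t$. At each $a\in S$, the $\nu$ branches of $\omega$ have expansions
\begin{equation}\label{polar}
\omega=\big(\phi_j(\zeta)+r_j\,t+o(1)\big)\frac{\rmd\zeta}\zeta,\qquad r_j\in\Q,
\end{equation}
where $\phi_j$ is a finite sum of negative rational powers of $\zeta$, with coefficients independent of $t$.
\item[(ii)] For every persistent cycle $\gamma$ avoiding the points over $S$, there is $q_\gamma\in\Q$ such that
\begin{equation}\label{period}
\frac1{2\pi i}\oint_\gamma\omega=q_\gamma\,t.
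\end{equation}
\item[(iii)] There is a canonical homology basis $A_1,\dots,A_g,B_1,\dots,B_g$ in which all the $A_i$ are persistent.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Poles.} By \eqref{key} and Lemma~\ref{lem:arith}(i), the poles of $\dot\omega$ are simple. For a Puiseux expansion $y=\sum_\mu c_\mu(z-a)^\mu$ over $\K$, and any derivation $D$ of $\K$, we have
\begin{equation}\label{deriv}
(Dy)\,\rmd z=\sum_\mu(Dc_\mu)(z-a)^\mu\,\rmd z-(Da)\,\rmd y.
\end{equation}
Take $D=\partial_t$. If $y$ has a pole and $\dot a\ne0$, the last term dominates and gives a pole of order at least two. So $a$ is constant, and this defines $S$. At a point over $S$, write $\omega=\sum_\mu b_\mu\zeta^\mu\,\rmd\zeta/\zeta$. Since the poles of $\dot\omega$ are simple, $\dot b_\mu=0$ for $\mu<0$. The remaining claim $b_0\in\Q t$ is the case of (ii) in which $\gamma$ is a small loop.

\emph{Degeneration at $t=0$.} We apply the semistable reduction theorem for pointed curves \cite{DM}. For some $e$, it gives a flat projective model of $\Sigma$ over $\cO_e$ whose fibre at $s=0$ is reduced and has only nodes as singularities. The points over $S$ extend to disjoint sections which avoid the nodes.

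Elements of $\cO_e$ converge, so this model is an analytic family over a small $s$-disc. The surface $\Sigma_t$ arises from the special fibre by opening each node into a neck $\delta_\alpha$. By the Picard--Lefschetz formula, $m$ turns of $s$ act by
\[
\gamma\mapsto\gamma+m\sum_\alpha\ell_\alpha\,(\gamma\cdot\delta_\alpha)\,\delta_\alpha,\qquad\ell_\alpha>0.
\]
If this fixes the class of $\gamma$, then intersecting with $\gamma$ gives $\sum_\alpha\ell_\alpha(\gamma\cdot\delta_\alpha)^2=0$. Thus $\gamma$ is persistent exactly when it has zero intersection number with every neck. In that case it is homologous, in the surface punctured over $S$, to a sum of cycles which each come from a single component of the special fibre.

This also proves (iii). Take the $A$-cycles of the normalised components, together with the necks corresponding to edges outside a spanning tree of the dual graph.

\emph{Expansion along a component.} Fix a component $C$. The model is smooth at the generic point of $C$. That point therefore has an affine neighbourhood of the form
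\[
h_1(x,w;s)=0,\quad h_2(x,w;s)\ne0,\qquad h_1,h_2\in\cO_e[x,w],
\]
on which $\partial_wh_1$ is invertible. Shrink it so that $\eta$ and $\dot\omega$ become regular after multiplication by a power of $s$, and so that its special fibre is an open subset $C^\circ\subset C$ without marked points. Any of our cycles on $C$ can be moved into $C^\circ$.

For $(x,w_0)\in C^\circ$, solve $h_1=0$ in the form $w=w_0+\sum_{j\ge1}s^jw_j(x,w_0)$. The recursion divides only by $\partial_wh_1(x,w_0;0)$. So all the $w_j$ are regular functions on $C^\circ$, defined over a single finitely generated ring $R$. Substitution gives
\begin{equation}\label{tube}
\eta=\sum_js^j\,u_j\,\rmd x,\qquad\dot\omega=\sum_js^j\,v_j\,\rmd x,\qquad u_j,v_j\in R[C^\circ],
\end{equation}
with finitely many negative powers of $s$. The substitution is a ring homomorphism which commutes with $\partial_x$ and with reduction. Writing \eqref{key} in the coordinate $x$, we obtain
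\[
\sum_js^j\,\partial_x^{p-1}u_j\equiv0,\qquad\sum_js^j\,\partial_x^{p-1}v_j+\sum_js^{pj}v_j^p\equiv0.
\]
Hence every $u_j\rmd x$ satisfies (Ex) modulo primes, and $v_0\rmd x$ satisfies (Log). These are differentials on a complex curve, so Lemma~\ref{lem:arith}(ii) applies to them.

By the implicit function theorem, the series for $w$ converges uniformly on a given cycle in $C^\circ$ when $s$ is small, and carries it to a cycle $\gamma$ on $\Sigma_t$. We may integrate \eqref{tube} term by term, which gives $\oint_\gamma\eta=0$. The period $\Pi=\oint_\gamma\omega$ thus satisfies $\Pi=t\dot\Pi$, so $\Pi=ct$ for a constant $c$. Finally, $c=\oint_\gamma\dot\omega$ equals its own constant term $\oint v_0\rmd x$, which lies in $2\pi i\Q$.
\end{proof}

The theorem identifies two differentials. The form $\dot\omega$ is the differential with simple poles which has the constant residues and $A$-periods just found. The form $\eta$ is the differential of the second kind with principal parts $\phi_j\,\rmd\zeta/\zeta$ and vanishing $A$-periods. Both are holomorphic away from $S$, by \eqref{deriv}.

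\section{The undetermined correlators}

The coefficients of $F$ are polynomials in the moments. The next theorem therefore also describes the coefficients of the irreducible curve, including those that elimination leaves free.

\begin{theorem}\label{thm:moments}
Let $W$ be solvable, with a spectral curve of genus $g$.
\begin{enumerate}
\item[(i)] At most $g$ moments are algebraically independent over $\C(t)$.
\item[(ii)] The moments and all their derivatives generate a field of transcendence degree at most $2g^2+g$ over $\C(t)$. In particular, every moment satisfies an algebraic differential equation of at most this order.
\item[(iii)] The following are equivalent:
\begin{enumerate}
\item[(a)] all moments are algebraic in $t$;
\item[(b)] all periods of $\omega$ lie in $2\pi i\Q\,t$;
\item[(c)] $\int W\rmd z=\Psi+t\log\Lambda$, with $\Psi$ and $\Lambda$ algebraic in $z$ and $t$.
\end{enumerate}
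They hold if every cycle is persistent, and in particular if $g=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $L$ be the algebraic closure of $\C(t,m_1,m_2,\dots)$ in $\K$. The curve is defined over $L$. If $D$ is a derivation of $L$ over $\C(t)$, then $D\omega=(Dy)\rmd z$ is holomorphic, by \eqref{polar} and \eqref{deriv}. Its expansion at the physical point has coefficients $Dm_k$, so the $L$-linear map $D\mapsto D\omega$ is injective. The space of derivations therefore has dimension at most $g$.

(ii) Choose differentials of the second kind $\beta_1,\dots,\beta_{2g}$ over $L$ which form a basis modulo exact differentials, with the first $g$ holomorphic. Regard the elements of $\K$ and the periods $\pi_{ij}=\oint_{A_i}\beta_j$ as germs of analytic functions as $t\to0^+$. The field $L'=L(\pi_{ij})$ has transcendence degree at most $g+2g^2$ over $\C(t)$. It suffices to show that $L'$ is stable under $\partial_t$.

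The principal parts of $\eta$ are defined over $L$ and have no residues. They are thus shared by a differential $\eta_0$ over $L$, and $\eta=\eta_0+\sum_{j\le g}c_j\beta_j$. The $A$-periods of $\eta$ vanish and the matrix $(\pi_{ij})_{i,j\le g}$ is invertible, so $c_j\in L'$. Expanding at the physical point gives $m_k-t\dot m_k\in L'$. Hence $\partial_tL\subset L'$.

Let $\{x_l\}$ be a transcendence basis of $L$ over $\C$, with dual derivations $D_l$. Then
\[
\dot\pi_{ij}=\sum_l\dot x_l\oint_{A_i}D_l\beta_j.
\]
Each $D_l\beta_j$ is a differential of the second kind over $L$, so the right-hand side lies in $L'$.

(iii) Assume (b). On $\Sigma_t$ the form $\eta$ has no periods, and an integer multiple $\ell\dot\omega$ has simple poles and periods in $2\pi i\Z$. So
\begin{equation}\label{elem}
\eta=\rmd\Psi,\qquad\ell\dot\omega=\rmd\Lambda_0/\Lambda_0
\end{equation}
for rational functions $\Psi$ and $\Lambda_0$ on $\Sigma_t$. Let $L_0$ be the field generated over $\Q$ by $t$ and the coefficients of $F$ and $\dot F$. For all but countably many small values of $t$, evaluation embeds $L_0$ in $\C$. By the Nullstellensatz, \eqref{elem} then also has a solution over $\overline{L_0}\subset\K$. For any derivation $D$ of $\K$ over $\C(t)$, the form
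\[
D\omega=\rmd\Big(D\Psi+\frac t\ell\,\frac{D\Lambda_0}{\Lambda_0}\Big)
\]
is both exact and holomorphic, so it vanishes. Thus every such $D$ annihilates the moments, which proves (a). The elements of $L_0$ are then algebraic over $\C(t)$, and (c) follows with $\Lambda=\Lambda_0^{1/\ell}$.

If (c) holds, then $W$ is algebraic over $\C(z,t)$. It is then annihilated by every such $D$, which gives (a).

Assume (a). Then $W$ is a root of an irreducible polynomial $\tilde F\in\C[t,z,y]$. Its reductions remain irreducible, and so generate the relations between $t$, $z$ and the reduction of $W$. The identities \eqref{key} therefore hold in $(R/\mathfrak p)[t,z,y,1/\partial_y\tilde F]/(\tilde F)$. They survive when $t$ is given a generic complex value, which we adjoin to $R$. Lemma~\ref{lem:arith}(ii), applied to $\Sigma_t$ itself, now gives (b).

The last assertion follows from Theorem~\ref{thm:periods}(ii).
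\end{proof}

\section{Critical behaviour}

\subsection{Models with algebraic energy}

We begin with a version of the barrier which has a short proof.

\begin{theorem}\label{thm:energy}
Suppose that the planar energy $\cE$ of \eqref{model} is algebraic in $t$. Then $\cF''=\log\mathcal R$, where $\mathcal R$ is an algebraic function with no zeros or poles over $\C\setminus\{0\}$, and $\cF-\frac12t^2\log\mathcal R$ is algebraic. In particular, every branch of $\cF''$ has a Puiseux expansion without negative powers at every $t_c\ne0,\infty$, so $\gamma_s<0$ at any such critical point.
\end{theorem}

\begin{proof}
Write $\cF'''=\sum_{j\ge1}a_jt^{j-1}$. By \eqref{energy},
\[
a_j=\sum\frac j{|\Aut|}\,\wt,
\]
summed over maps with $j+2$ faces and an ordered pair of distinct marked faces. The automorphisms of such a map are rotations about the marked faces. They form a cyclic group which permutes the other $j$ faces freely, so $j/|\Aut|$ is an integer.

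In $a_{pj}$, only maps with $|\Aut|$ divisible by $p$ contribute modulo $p$. These are exactly the $p$-fold covers, branched at the marked faces, of the maps contributing to $a_j$. Passing to the cover preserves the integer prefactor and raises the weight to the power $p$. Hence $a_{pj}\equiv a_j^p$, which is condition (Log) for $\xi=\cF'''\rmd t$.

By \eqref{energy} we have $t\xi=\rmd(\cE'-nt)$. So $\xi$ is a meromorphic differential on the Riemann surface of $\cE$, and as in section~3 it satisfies (Log) there modulo primes. By Lemma~\ref{lem:arith} it has simple poles and periods in $2\pi i\Q$, so $\mathcal R=\exp\cF''$ is algebraic. The exact form $t\xi$ has no residues, so $\xi$ has no poles over $\C\setminus\{0\}$. Finally, \eqref{energy} gives $2\cF=t^2\cF''-t\cE'-\cE+\frac32nt^2$.
\end{proof}

\subsection{General solvable models}

For a solvable resolvent we do not know in advance that the moments have Puiseux expansions at a critical point, or even that the spectral curve has a limit there. The next theorem assumes neither.

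\begin{theorem}\label{thm:barrier}
Let $W$ be solvable. Let $\Delta$ be an open disc of finite radius in the $t$-plane, either centred at $0$ or with $0\notin\overline\Delta$. Suppose that all moments continue analytically to $\Delta$ along a common path, and that one of the following holds:
\begin{enumerate}
\item[(a)] for some $\rho$, the series \eqref{res} converges for all $|z|>\rho$ and all $t\in\Delta$;
\item[(b)] the physical branch is the only branch with $y\sim t/z$ as $z\to\infty$.
\end{enumerate}
Then there is a constant $C$ such that $|\dot m_k(t)|\le C^{k+1}$ for all $k\geq0$ and $t\in\Delta$.
\end{theorem}

Thus no moment has a singular part $(t_c-t)^{1-\gamma_s}$ with $\gamma_s>0$ at a point $t_c\in\partial\Delta$. If $\Delta$ is centred at $0$ and the Taylor coefficients of a moment are asymptotic to a non-zero multiple of $j^{\gamma_s-2}t_c^{-j}$, then $\gamma_s<0$. Condition (a) is what we mean by bounded eigenvalue support. Condition (b) holds for every set of expansions in appendix~A of \cite{K}.

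\begin{proof}
The coefficients of $F$ are holomorphic wherever the moments are. Outside a discrete set $\mathcal Z$, the zero set of a polynomial in the moments, the surfaces $\Sigma_t$ form a smooth family in which the points over $S$ stay distinct and keep their ramification indices. By analytic continuation, \eqref{polar} holds for $t\in\Delta\setminus\mathcal Z$, and there is locally a canonical basis with $\oint_{A_i}\omega=2\pi i\,q_it$ and $q_i\in\Q$. Below, $C$ and $c$ denote positive constants independent of $t$.

\emph{Step 1: the size of the curve.} For a region $\Omega$ of the $z$-sphere, let $\|\xi\|_\Omega^2$ be the integral of $\frac i2\xi\wedge\bar\xi$ over all sheets above $\Omega$. Fix a closed annulus $\Omega$ centred at $z=0$ and disjoint from $S$. In case (a) take it inside $|z|>\rho$. Put
\[
M(t)=\|\omega\|_\Omega,\qquad J(t)=\|\dot\omega\|_\Omega.
\]
Let $y_1,\dots,y_\nu$ be the branches of $y$, and $f_1,\dots,f_\nu$ their elementary symmetric functions. By \eqref{polar}, the $f_i$ lie in a fixed finite-dimensional space of rational functions of $z$ with poles in $S$. Their coordinates in this space are meromorphic on $\Delta$, and $M$ is continuous wherever these are finite. We have $\int_\Omega|f_i|^{2/i}\le CM^2$, so by homogeneity the coordinates of $f_i$ are at most $CM^i$. Consequently
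\begin{equation}\label{size}
|y_j|\le CM\quad\text{on any fixed compact set disjoint from }S.
\end{equation}

Along a segment or circular arc in $\Delta\setminus\mathcal Z$, the branches $y_j(z,t)$ are smooth in $t$ for almost every $z$. Minkowski's inequality gives
\begin{equation}\label{lip}
|M(t_2)-M(t_1)|\le\int_{t_1}^{t_2}J\,|\rmd t|.
\end{equation}

Let $t_0$ be the centre of $\Delta$. Let $\sigma_1$ be the largest radius, at most that of $\Delta$, for which the coordinates of the $f_i$ have no poles in $0<|t-t_0|<\sigma_1$. From now on $t$ lies in the annulus $T=\{\sigma_1/4<|t-t_0|<\sigma_1\}$. Its closure does not contain $0$.

Appendix~A shows that sheets with different data $(\phi_j,r_j)$ stay apart over the discs $|\zeta|<\varepsilon(t)$ about the points of $S$, where
\begin{equation}\label{eps}
\varepsilon(t)=c\,(1+M(t))^{-C}.
\end{equation}
These discs are disjoint from each other and from $\Omega$. Over them the $r_j$ define a locally constant function $r$ on $\Sigma_t$, and the primitives $\int\phi_j\,\rmd\zeta/\zeta$ define a meromorphic function $\Phi$. Moreover,
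\begin{equation}\label{regular}
\dot\omega-r\,\rmd\zeta/\zeta\quad\text{and}\quad\eta-\rmd\Phi\quad\text{are holomorphic over }|\zeta|<\varepsilon(t).
\end{equation}

\emph{Step 2: a harmonic function.} Let $\Omega_\varepsilon$ be the complement of the discs $|\zeta|<\varepsilon$, and set
\[
H(t)=\lim_{\varepsilon\to0}\Big(\|\dot\omega\|^2_{\Omega_\varepsilon}-\kappa\log\frac1\varepsilon\Big),\qquad\kappa=2\pi\sum_{a\in S}\sum_{j=1}^\nu r_j^2.
\]
Cut $\Sigma_t$ along the canonical basis. Near each point $b$ over $S$, write a primitive of $\dot\omega$ as $r\log\zeta+c_b+o(1)$. The residues are real, so the real part $\psi$ of the primitive is single-valued on the cut surface. Applying Stokes' theorem to $\frac i2\dot\omega\wedge\overline{\dot\omega}=\rmd(\psi\,\mathrm{Im}\,\dot\omega)$ shows that the limit exists and equals
\[
H=-2\pi\,\mathrm{Re}\Big(\sum_iq_i\oint_{B_i}\dot\omega+\sum_bc_b\,\mathrm{Res}_b\,\dot\omega\Big).
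\]
The $q_i$ and the residues are constants, while the $B$-periods and the $c_b$ are locally holomorphic in $t$. So $H$ is harmonic on $T\setminus\mathcal Z$. It is single-valued by its definition.

Put $\beta=\dot\omega-r\,\rmd\zeta/\zeta$. By \eqref{regular}, the sum of $r\beta$ over the sheets is a holomorphic differential on $|\zeta|<\varepsilon(t)$. It is therefore orthogonal to $\rmd\zeta/\zeta$ on every concentric annulus. It follows that the annuli $\varepsilon<|\zeta|<\varepsilon(t)$ contribute at least $\kappa\log(\varepsilon(t)/\varepsilon)$ to $\|\dot\omega\|^2$. Together with \eqref{eps}, this gives
\begin{equation}\label{main}
J^2\le H+C\log(2+M).
\end{equation}

\emph{Step 3: the curve stays bounded.} By \eqref{main}, $H$ is bounded below near each point of $T\cap\mathcal Z$. It thus extends to a superharmonic function on $T$. Write $[\,\cdot\,]_\sigma$ for the mean over the circle $|t-t_0|=\sigma$. Then $[H]_\sigma$ is a finite concave function of $\log\sigma$, and so is bounded above for $\sigma_0\le\sigma<\sigma_1$, where $\sigma_0=\sigma_1/2$. Averaging \eqref{main} with Jensen's inequality, and averaging \eqref{lip} over radial segments, we get
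\[
[J^2]_\sigma\le C\log(2+[M]_\sigma),\qquad[M]_\sigma\le[M]_{\sigma_0}+\int_{\sigma_0}^\sigma[J^2]_{\sigma'}^{1/2}\,\rmd\sigma'.
\]
The maximum $M^*$ of $[M]_{\sigma'}$ over $\sigma_0\le\sigma'\le\sigma$ therefore satisfies $M^*\le C+C\sqrt{\log(2+M^*)}$. Hence $[M]_\sigma$ and $[J^2]_\sigma$ are bounded independently of $\sigma$.

Now apply \eqref{lip} along circles which avoid $\mathcal Z$. It gives $M\le[M]_\sigma+2\pi\sigma[J^2]_\sigma^{1/2}$. By continuity, $M$ is bounded on $\sigma_0\le|t-t_0|<\sigma_1$. So are the coordinates of the $f_i$, and hence $\sigma_1$ is the radius of $\Delta$.

So far we have used neither (a) nor (b). By \eqref{eps} we may now replace $\varepsilon(t)$ by a fixed $\varepsilon>0$ on this outer annulus. In case (b), appendix~A shows that the physical branch is single-valued and uniformly bounded on $|z|>1/\varepsilon$. Cauchy's estimate and the maximum principle in $t$ then give (a). We may therefore assume (a), with $\Omega$ chosen accordingly.

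\emph{Step 4: the derivative stays bounded.} The last step is a form of the classical area theorem. Let $\chi$ be a fixed smooth function on the $z$-sphere, equal to $1$ on the discs $|\zeta|\le\varepsilon/2$ and supported in the discs $|\zeta|<\varepsilon$. By \eqref{regular},
\[
\alpha=\eta-\rmd(\chi\Phi)
\]
is a smooth closed one-form on $\Sigma_t$. Its $A$-periods vanish, so the bilinear relations give $\int\alpha\wedge\bar\alpha=0$. In other words, its parts of types $(1,0)$ and $(0,1)$ have the same $L^2$ norm.

The $(0,1)$ part is $-\Phi\,\bar\partial\chi$. It is supported over fixed annuli, and the values of $\Phi$ there do not depend on $t$. Its norm is therefore at most $C$. Over $\Omega$ we have $\alpha=\eta$, so $\|\eta\|_\Omega\le C$, and
\[
|t|\,J=\|\omega-\eta\|_\Omega\le M+C.
\]
Thus $J$ is bounded. By (a), $W$ is one of the branches over $\Omega$, and by \eqref{size} its series converges there locally uniformly in $t$. Hence
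\[
\sum_k|\dot m_k|^2\int_\Omega|z|^{-2k-2}\,\rmd^2z\le J^2\le C.
\]
This is the required bound on the outer annulus away from $\mathcal Z$. Continuity and the maximum principle extend it to $\Delta$.
\end{proof}

\section{Quartic multi-matrix models}

\subsection{A quartic two-matrix model}

We first check that Theorem~\ref{thm:periods} fixes an undetermined correlator in a case where the answer is known. Take $P=A$ and
\[
V=\tfrac12(A^2+B^2)+\tfrac14(A^4+B^4)\pm\tfrac12ABAB+A^2B^2.
\]
Our $t$ is the quartic coupling of \cite{K}. In the variables $zy=t+t^2U$, $y^2=t^2Y$ and $\mu=m_2/t^2=1+O(t)$, the curve found there becomes
\[
Y^2-(U-4\mu)Y=U(2+tU)^2.
\]
At $t=0$ this is $(Y-U)(Y+4)=0$. For small $t$, the cubic $(U-4\mu)^2+4U(2+tU)^2$ has two roots $U_\pm$ near $-4$. A fixed small circle around them lifts to a persistent cycle, with period $\frac12t^2\oint\log Y\,\rmd U$. This is $O(t^2)$, so by \eqref{period} it vanishes.

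The integral equals $(U_+-U_-)^2$ times a factor with a non-zero limit at $t=0$. Hence $U_+=U_-$. The discriminant of the cubic is
\[
-256\,(1+2t\mu)^2\big(108t^2\mu^2+(1+36t)\mu-1-32t\big),
\]
and its vanishing gives
\[
\mu=\frac{(1+24t)^{3/2}-1-36t}{216t^2}.
\]
This agrees with appendix~C of \cite{K}, where the result comes from a change of variables special to the model.

\subsection{The Yang--Mills matrix model}

We now use the barrier as an obstruction. Consider
\begin{equation}\label{YM}
V=\frac12\sum_{i=1}^nX_i^2-\frac14\sum_{i,j=1}^n[X_i,X_j]^2,\qquad P=X_1.
\end{equation}

\begin{theorem}\label{thm:YM}
For all sufficiently large $n$, the model \eqref{YM} has a critical point with $\gamma_s=\frac12$. Its resolvent is not solvable, and is a transcendental function of $z$ for all but countably many small $t$. The moment $m_2$ is transcendental in $t$.
\end{theorem}

\begin{proof}
For a word $w$ of length $2k$, write the planar correlator $\frac tN\langle\Tr w\rangle$ as $t^{k+1}\tau_w$, and put $G=\tau_{11}$. Appendix~B shows that
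\begin{equation}\label{skel}
\tau_w=G^kK_w(x),\qquad x=ntG^2,
\end{equation}
where, for large $n$, the series $K_w$ converges for $|x|\le\frac34$ and satisfies
\begin{equation}\label{skelbound}
|K_w(x)-K_w(0)|\le C\,12^k\,n^{-1/3}
\end{equation}
with an absolute constant $C$. Here $K_w(0)$ is the Gaussian correlator. Thus $|K_w(0)|\le4^k$, $K_{1122}(0)=1$ and $K_{1212}(0)=0$.

The loop equation for $\delta X_1=X_1$ is $G=1+2t(n-1)(\tau_{1212}-\tau_{1122})$. It gives the parametric solution
\[
G=1+2\Big(1-\frac1n\Big)x\,\big(K_{1212}(x)-K_{1122}(x)\big),\qquad nt=\frac x{G^2}.
\]
As $n\to\infty$, $G$ tends to $1-2x$ uniformly. The derivative of $x/(1-2x)^2$ is positive on $(-\frac12,0]$ and has a simple zero at $-\frac12$. So for large $n$ the real analytic function $\rmd t/\rmd x$ is positive on an interval $(x_c,0]$ and has a simple zero at $x_c$, with $x_c$ close to $-\frac12$. At that point $\rmd G/\rmd x$ is close to $-2$.

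The inverse function $x(t)$ therefore continues along the negative axis to a small disc $\Delta$ whose leftmost boundary point is $t_c=t(x_c)\sim-1/(8n)$. There $m_2=t^2G$ has a singular part proportional to $(t-t_c)^{1/2}$, so $\dot m_2$ is unbounded on $\Delta$. By \eqref{skel} and \eqref{skelbound}, condition (a) of Theorem~\ref{thm:barrier} holds on $\Delta$. Hence $W$ is not solvable, and the statement for fixed $t$ follows from section~2.2.

The same loop equation gives $\cE=\frac n4(m_2+t^2)$. By \eqref{energy}, $\cF''$ diverges as $(t-t_c)^{-1/2}$. Theorem~\ref{thm:energy} shows that $m_2$ is transcendental.
\end{proof}

\section{Discussion}

An algebraic equation for a planar resolvent contains more information than its undetermined coefficients suggest. For a polynomial single-trace model expanded about a Gaussian point, it implies rational filling fractions and differential equations for the moments. When the eigenvalue support stays bounded, it also excludes branched polymer singularities of the moments. These conclusions apply to the cubic three-matrix model and to the generic unequal Potts model of \cite{K}, whose critical behaviour was not computed there.

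Our conditions are necessary for solvability, and we do not claim that they are sufficient. We have also not decided whether a solvable model of the form \eqref{model} can have transcendental moments. By Theorem~\ref{thm:moments}, this would require a handle of the spectral curve to pinch at $t=0$.

Two further questions seem natural. One is whether Theorem~\ref{thm:energy} has an analogue when the energy satisfies a linear differential equation. The other is whether solvable models with positive weights are confined to the unitary values $\gamma_s=-1/m$. It would also be interesting to apply the covering argument to maps with two boundaries, where it should constrain cylinder amplitudes between different boundary conditions.

\appendix

\section{Uniform separation of the sheets}

We prove the claims surrounding \eqref{eps} and \eqref{regular}, for $t\in T\setminus\mathcal Z$. Fix $a\in S$, put $\zeta=\theta^{\nu!}$, and write $\omega=v\,\rmd\zeta/\zeta$. By \eqref{polar}, the branches of $v$ are
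\[
v_j=\phi_j+r_jt+O(\theta),
\]
where $\phi_j$ is a polynomial in $1/\theta$ without constant term. Call $(\phi_j,r_j)$ the type of the branch and $\phi_j+r_jt$ its centre. On $T$, the variable $t$ is bounded away from $0$ and $\infty$. So there are $\delta,\theta_0>0$ such that the centres of distinct types are more than $2\delta$ apart for $0<|\theta|\le\theta_0$. We take $\theta_0$ so small that the corresponding discs about the points of $S$ are disjoint from each other and from $\Omega$.

Fix a branch $i$. Let $\mu_i$ be the sum of the degrees in $1/\theta$ of the non-zero differences $\phi_i-\phi_j$, and put
\[
\Xi(\theta,w)=\theta^{\mu_i}\prod_{j=1}^\nu\big(w+\phi_i+r_it-v_j\big).
\]
The product is symmetric in the branches, so $\Xi$ is holomorphic for $0<|\theta|\le\theta_0$. By the expansions above it is also holomorphic at $\theta=0$, where
\[
\Xi(0,w)=c_i\prod_{j:\,\phi_j=\phi_i}\big(w+(r_i-r_j)t\big),
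\]
with $c_i\ne0$ independent of $t$.

On the circle $|w|=\delta$ we have $|\Xi(0,w)|\ge c$. By \eqref{size} we also have $|\Xi|\le C(1+M)^\nu$ there when $|\theta|=\theta_0$. The Schwarz lemma gives
\[
|\Xi(\theta,w)-\Xi(0,w)|\le C\,|\theta|\,(1+M)^\nu.
\]
Rouch\'e's theorem now applies for $0<|\theta|<c(1+M)^{-\nu}$. It shows that the number of values of $v$ within $\delta$ of each centre equals the number of branches of that type. This accounts for all $\nu$ values and defines the radius \eqref{eps}.

Thus each point of $\Sigma_t$ over $0<|\zeta|<\varepsilon(t)$ has a locally constant type, once $\theta$ is chosen. Changing the choice of $\theta$ permutes the types and preserves the set of centres. The values of $r$ and of the primitive $\Phi=\int\phi\,\rmd\zeta/\zeta$, taken without constant term, are therefore independent of that choice. Near $\zeta=0$ the type is the one given by the Puiseux expansion. Since $\dot\omega$ and $\eta$ are holomorphic away from $S$, this proves \eqref{regular}.

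\section{The skeleton expansion at large $n$}

We prove \eqref{skel} and \eqref{skelbound}. The expansion of Yang--Mills integrals in the inverse number of matrices was studied in \cite{HNT}. To control its remainder we sum chains of bubbles first, as is done for tensor models \cite{GS}.

For \eqref{YM} the couplings are $\lambda_{ijkl}=2\delta_{ik}\delta_{jl}-\delta_{ij}\delta_{kl}-\delta_{il}\delta_{jk}$. Each non-root vertex is thus resolved into two strands, which either cross, with weight $2$, or touch in one of two ways, with weight $-1$. A closed strand has weight $n$, and a strand ending at the root has weight $0$ or $1$. In $\tau_w$ each non-root vertex also carries a factor $t$.

Call a map a skeleton if no non-empty set of non-root vertices is joined to the rest by only two edges. By the usual self-energy decomposition, every map arises uniquely from a skeleton by replacing each edge with a full propagator, of weight $G\delta_{ij}$. A skeleton with $v$ non-root vertices has $2v+k$ edges. This proves \eqref{skel}. A resolved skeleton with $v_\times$ crossings and $\ell$ closed strands contributes to $K_w$ a term of modulus at most
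\[
|x|^v\,2^{v_\times}\,n^{\ell-v}.
\]

In a skeleton no edge joins a non-root vertex to itself. So there is no closed strand of length one, and a closed strand of length two is a simple curve through two distinct vertices. Consider these two vertices together with everything on the side of the curve away from the root. This set is joined to the rest by an even, non-zero number of edges, which is at most four. In a skeleton the number must be four. The strand therefore bounds an empty face, and neither vertex is a crossing.

Collapsing this face merges the two vertices into one touching vertex. The result is again a resolved skeleton, with $v$ and $\ell$ both reduced by one. Repeat until no closed strand of length two remains, and call the result a core. If the skeleton has $v\ge1$, its core has $v_0\ge1$ non-root vertices. Every closed strand of the core has length at least three, so there are at most $2v_0/3$ of them. Hence $n^{\ell-v}\le n^{-v_0/3}$.

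The skeleton is recovered by replacing each touching vertex of the core with a chain of $j\ge1$ vertices, and there is one chain for each $j$. For $|x|\le\frac34$ we have $\sum_{j\ge1}|x|^j\le3$ and $2|x|\le3$. The skeletons with a given core therefore contribute at most $3^{v_0}n^{-v_0/3}$ in total. There are at most $3^{v_0}12^{2v_0+k}$ resolved cores with $v_0$ non-root vertices. Thus
\[
|K_w(x)-K_w(0)|\le12^k\sum_{v_0\ge1}\big(1296\,n^{-1/3}\big)^{v_0},
\]
which proves convergence and \eqref{skelbound} for large $n$.

\end{document}
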